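# Dynamic Feature Extraction Ability of Transformers: The Exact Cost of Finding Jointly Important Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers are known to avoid the curse of dimensionality when the important tokens of a long input can be recognized one at a time. We study tokens that are important only because they satisfy a joint relation. To every system of linear relations among $k$ tokens, hidden in an input of length of order $V$, we attach an explicit exponent $\kappa\ge1$. With $V^\kappa$ tokens, blank ones included, a softmax Transformer of constant depth and polylogarithmic size finds the important tokens, and empirical risk minimization is nearly as accurate as if their positions were known. With $V^{\kappa-\varepsilon}$ tokens, every Transformer of constant depth whose dimensions and weights are below a small power of $V$ fails. The lower bound is unconditional and allows bidirectional attention and exact arithmetic. In this regime, it proves the conjectured hardness of triple detection at every constant depth, and shows that the joins Transformers can evaluate without blank tokens are exactly the acyclic ones.

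## 1 Introduction

The success of Transformers (Vaswani et al., 2017) on long inputs is usually attributed to attention, which chooses the tokens to read after seeing the input. Learning theory has made this explanation increasingly precise. Edelman et al. (2022) and Gurevych et al. (2022) treated targets whose relevant coordinates are fixed. Takakura and Suzuki (2023) allowed them to move with the input. They showed that Transformers extract the important tokens from a window of length $V$ with dimensions and weights polylogarithmic in $V$, and thereby avoid the curse of dimensionality.

Two questions remain. First, their theorem assumes that the importance of a token can be scored from its local context. Often importance is a joint property: several records matter because they refer to each other, or several numbers matter because they cancel. Which rules of this kind can attention implement?

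Second, a complete answer needs lower bounds for deep bidirectional Transformers, and few are available. Sanford et al. (2023) showed that one small layer can detect two numbers with sum zero but cannot detect three. They conjectured that further layers do not help. Pfau et al. (2024) observed experimentally that appending blank tokens does help.

In this paper, we answer these questions for all rules given by linear equations over finite abelian groups. We work with weights of at most a small power of $V$. For fixed accuracy, this range contains the constructions of Takakura and Suzuki. Our contributions are as follows.

- We define an exponent $\kappa$ for each rule and show that $V^{\kappa+o(1)}$ tokens are necessary and sufficient to extract the important ones. In particular, Transformers of polylogarithmic size need no blank tokens when $\kappa=1$, and need polynomially many when $\kappa$ is bounded away from $1$.
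- We show that triple detection requires $V^{2-o(1)}$ tokens at every constant depth. We also show that the tokens participating in a join can be marked without blank tokens if and only if the join is acyclic.
- We show that the estimation error has a sharp threshold at $V^\kappa$ tokens, where it drops from a constant to nearly the minimax rate for known positions.

### 1.1 Other Related Works

Lower bounds for one attention layer appear in Sanford et al. (2023), Kozachinskiy et al. (2025) and Yu et al. (2026). For many layers, the bounds of Sanford et al. (2024) rest on a conjecture about parallel computation. Those of Chen et al. (2024) are unconditional but require causal masking. Chen et al. also show that polynomial lower bounds for unrestricted bidirectional Transformers would resolve open problems in circuit complexity. Our bound on the weights avoids this barrier.

Hahn (2020) and Hao et al. (2022) applied restriction and circuit arguments to hard attention. For softmax attention, the sensitivity bounds of Hahn and Rofin (2024) are exponential in the key–query norm beyond the first layer. They therefore do not control attention sharp enough to select one token among $V$. Merrill and Sabharwal (2025) and London and Kanade (2025) characterized Transformers with polynomially many blank tokens by circuit classes, and the latter proved that blank tokens help at constant precision. We determine how many are needed for a given task.

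Our lower bound follows a strategy of Rossman (2008) for Boolean circuits: plant a pattern, and track the parts of it to which each gate is sensitive. The exponent $\kappa$ is modeled on the union-sequence parameter of Li et al. (2017). Their results do not apply directly, because softmax is not a Boolean gate and one layer on $N$ tokens already compares $N^2$ pairs. Lemmas B.1 and C.2 overcome these two obstacles.

### 1.2 Notations

We write $[k]=\{1,\dots,k\}$ and $T\setminus j=T\setminus\{j\}$. The input length $V$ is large. The parameters $k,b,d,\beta,\zeta,\sigma$ introduced below are fixed, and constants in $\lesssim$, $O(\cdot)$ and $\operatorname{polylog}$ may depend on them.

## 2 Problem Settings

### 2.1 Non-parametric Regression Problems

We observe $n$ independent pairs with $X^{(i)}\sim P_X$ and $Y^{(i)}=F^\circ(X^{(i)})+\xi^{(i)}$, where $\xi^{(i)}$ is independent centered Gaussian noise of variance $\sigma^2$. The error of an estimator is
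$$R(\hat F,F^\circ)=\mathbb E\|\hat F-F^\circ\|_{2,P_X}^2 .$$
An ERM estimator minimizes the empirical squared loss over a class of Transformers.

### 2.2 Transformer Architecture

We use the architecture of Takakura and Suzuki (2023) on $N$ tokens. Some tokens carry the input, as vectors with at most $D$ entries in $[0,1]$. The others are *blank*, that is, zero.

A linear embedding and a fixed positional encoding produce states $z_u^0\in\mathbb R^D$ for $u\in[N]$. Each of $M$ layers, with its own parameters, computes
$$z_u^{\ell+1}=f\Big(z_u^\ell+\sum_{h=1}^H O_h\sum_v A^h_{uv}z_v^\ell\Big),\qquad A^h_{uv}\propto\exp\langle K_hz_v^\ell,Q_hz_u^\ell\rangle,\qquad \sum_vA^h_{uv}=1 .$$
Here $f$ is a ReLU network (FNN) of depth $L$ and width $W\ge D$, with at most $S_{\rm nz}$ nonzero parameters. The matrices $K_h,Q_h,O_h$ have at most $D$ rows. All parameters and positional entries are bounded by $B\ge1$.

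The output at token $u$ is the first coordinate of $z^M_u$, clipped to $[-1,1]$. For regression we read the first token.

The lower bounds hold for the larger class in Definition A.1. It allows arbitrary bounded embeddings, masks and positional biases. For sliding windows on an infinite sequence, $N$ is the size of the receptive field.

## 3 Function Spaces

The input consists of $k$ segments of $V$ tokens each. A token in segment $j$ has a *feature* in $[0,1]^d$ and a *tag* in a finite abelian group $G_j$ with $|G_j|\le V^b$. We write $G_j$ as a product of cyclic groups and encode the residues in binary. Let $G_S=\prod_{j\in S}G_j$.

**Definition 3.1 (Rule and matches).** A *rule* is a subgroup $\Gamma$ of $G_{[k]}$. Let $\Gamma_S$ be its projection to $G_S$. An *$S$-match* is a choice of one position in each segment $j\in S$ such that the tags lie in $\Gamma_S$.

The input is generated as follows. First draw a background $X^\emptyset$ with independent uniform tags and features. Independently, draw a uniform position $i_j$ in each segment, together with $k$ *important tokens* whose tags are jointly uniform on $\Gamma$ and whose features are independent and uniform.

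For $T\subseteq[k]$, let $X^T$ be the background with the $j$-th important token written at position $i_j$ for every $j\in T$. The input law $P_X$ is the law of $X^{[k]}$.

Given $g:[0,1]^{kd}\to[-1,1]$, the target $F^\circ(X)$ is $g$ applied to the features of the $[k]$-match of $X$ if this match is unique. Otherwise it is $0$.

The difficulty of a rule depends on how many decoys each part of it has. Put
$$\Delta(S)=|S|-\log_V\frac{|G_S|}{|\Gamma_S|},\qquad e(S)=\max_{T\subseteq S}\big(\Delta(S)-\Delta(T)\big).$$
The background has $V^{\Delta(S)}$ $S$-matches in expectation. For $X^{[k]}$, where matches can reuse important tokens, the expectation is of order $V^{e(S)}$.

**Definition 3.2 (Extraction exponent).** For $\tau\ge1$, let $\mathcal R_\tau$ be the smallest family of subsets of $[k]$ that contains $\emptyset$ and the singletons and satisfies
$$S,S'\in\mathcal R_\tau,\quad e(S\cup S')\le\tau\quad\Longrightarrow\quad S\cup S'\in\mathcal R_\tau .$$
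The *extraction exponent* is $\kappa=\min\{\tau\ge1:[k]\in\mathcal R_\tau\}$.

Thus we assemble the important tokens by merging two parts at a time, and $V^\kappa$ is the longest list of candidates in the best order of merging. Some examples follow.

- *Individually marked tokens.* If $|G_j|=V^2$ and $\Gamma=\{0\}$, each important token is recognized by its own tag, and $\kappa=1$.
- *Chains.* If each tag is a pair of names from $\mathbb Z_{V^3}$ and consecutive tokens must share a name, then $\kappa=1$.
- *Zero sums.* If $G_j=\mathbb Z_{V^{k+1}}$ and the tags must sum to zero, then $e(S)=|S|$ for proper $S$ and $e([k])=0$. Hence $\kappa=\lceil k/2\rceil$.
- *Every exponent.* In the last example, add a tag coordinate with $\lceil V^{1-a}\rceil$ values, where $0<a\le1$, and require it to vanish. Then $\kappa\to\max\{1,a\lceil k/2\rceil\}$, so every real number at least $1$ occurs as a limit.

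## 4 Approximation Error Analysis

**Assumption 4.1.** For some $\zeta\in(0,1]$, we have $\Delta([k])\le\Delta(S)-\zeta$ for all $S\subsetneq[k]$. The function $g$ lies in the unit ball of the Hölder space $C^\beta([0,1]^{kd})$.

The expected number of $[k]$-matches other than the important one is at most $\sum_{S\subsetneq[k]}V^{\Delta([k])-\Delta(S)}$. Under this assumption, the match is therefore unique with probability $1-O(V^{-\zeta})$.

### 4.1 Upper and Lower Bounds

**Theorem 4.2.** Suppose that Assumption 4.1 holds, and let $N=\max\{kV,\lceil V^\kappa\rceil\}$. For every $\alpha\in(0,1/2)$ there is a Transformer $F$ with $\|F-F^\circ\|^2_{2,P_X}\lesssim\alpha^2+V^{-\zeta}$ and
$$
\begin{gathered}
M,L=O(1),\qquad D,H\le\operatorname{polylog}V,\\
W,S_{\rm nz}\lesssim\operatorname{polylog}V+\alpha^{-kd/\beta},\qquad B\le\operatorname{polylog}V+\alpha^{-O(1)}.
\end{gathered}\tag{1}
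$$

The proof is in Appendix D. The network stores lists of partial matches in its tokens and merges them by attention. Our main theorem shows that no other strategy uses substantially fewer tokens.

Let $\mathbb E_j$ average over the $j$-th feature, and let $g_\top=\prod_{j=1}^k(\mathrm{Id}-\mathbb E_j)g$ be the $k$-way interaction component of $g$.

**Theorem 4.3.** For every $\varepsilon>0$ there is $c=c(k,b,\varepsilon)>0$ such that the following holds for large $V$ and every rule. Let $F$ be a Transformer with $N\le V^{\kappa-\varepsilon}$ tokens and
$$(2DHWB)^{LM^2}\le V^c.\tag{2}$$

(i) With probability at least $1-V^{-c}$, for every token $u$ there is $j\in[k]$ such that
$$\|z_u^M(X^{[k]})-z_u^M(X^{[k]\setminus j})\|_\infty\le V^{-c}.$$

(ii) Under Assumption 4.1,
$$\|F-F^\circ\|_{2,P_X}^2\ge\|g_\top\|_2^2-O\big((\log V)^{-1/2}\big).$$

The proof is in Appendix E. Part (i) says that every token overlooks at least one important token. If $g=g_\top$, as for a product of centered functions, part (ii) says that the Transformer is asymptotically no better than the constant $0$.

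At constant depth, condition (2) allows all dimensions and weights to be a small power of $V$. Attention can then be essentially hard, since score gaps of order $\log V$ suffice for that.

The proof has three steps.

1. After most of the input is fixed at random, each attention matrix is dominated by an input-independent matrix with small row sums. Each token then depends appreciably on few of the remaining positions.
2. It follows that $N$ tokens can watch few of the $V^{e(S)}$ candidates when $V^{e(S)}\gg N$. They are unlikely to watch the important one.
3. An attention head can become sensitive to a set of important tokens only through a sequence of pairwise merges. Every sequence that reaches $[k]$ passes through a set excluded by step 2.

Theorems 4.2 and 4.3, together with the last example of Section 3, give a strict hierarchy in this regime: every increase in the exponent of the number of tokens adds approximation ability.

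### 4.2 Sequence-to-Sequence Functions

We say that a Transformer *computes* a $\{0,1\}$-valued sequence function if its outputs are within $1/3$ of the correct values on every input. For $x\in\mathbb Z_q^V$, Sanford et al. (2023) define
$$\mathrm{Match3}(x)_i=\mathbf 1\{\exists j,j':x_i+x_j+x_{j'}=0\}.$$

**Corollary 4.4.** For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for large $V$ and $V\le q\le V^b$. Any Transformer that satisfies (2) and computes Match3 has
$$N>\min\{q,V^2\}^{1-\varepsilon}.$$
Conversely, $V^2$ tokens suffice with $M,L=O(1)$ and $D,H,W,B\le\operatorname{polylog}V$.

In particular, if $q\ge V^{1+a}$ for a fixed $a>0$ and there are no blank tokens, then $DHWB\ge V^{\Omega(1)}$ at every constant depth. This proves the conjecture of Sanford et al. at constant depth and for these moduli, with weight magnitude in place of bit complexity. Their original statement also permits growing depth and larger weights, and we do not settle it.

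Next, fix a connected hypergraph with edges $E_1,\dots,E_k$, whose vertices we call attributes. Segment $j$ holds $V$ tuples from $[V]^{E_j}$. The *marking function* indicates which tuples belong to a choice of one tuple per segment that agrees on all shared attributes.

Call two attributes adjacent if they share an edge. The hypergraph is *acyclic* if this graph is chordal and each of its cliques lies in an edge (Beeri et al., 1983).

**Corollary 4.5.** If the hypergraph is acyclic, its marking function is computed without blank tokens by a Transformer with $M,L=O(1)$ and $D,H,W,B\le\operatorname{polylog}V$. Otherwise there is $c>0$ such that, for large $V$, no Transformer satisfying (2) and $N\le V^{1+c}$ computes it.

Both corollaries are proved in Appendix F. The corresponding dichotomy for linear-time algorithms rests on complexity assumptions (Brault-Baron, 2013).

## 5 Estimation Error Analysis

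**Theorem 5.1.** Suppose that Assumption 4.1 holds. Consider the Transformers with hyperparameters (1), where $\alpha=\frac13n^{-\beta/(2\beta+kd)}$, and with the binary positional encoding of Appendix D.

(i) If $N=\max\{kV,\lceil V^\kappa\rceil\}$, an ERM estimator satisfies
$$R(\hat F,F^\circ)\lesssim n^{-\frac{2\beta}{2\beta+kd}}\operatorname{polylog}(nV)+V^{-\zeta}.$$

(ii) For every $\varepsilon>0$ there is $C$ such that, if $V\ge n^C$ and $N\le V^{\kappa-\varepsilon}$, every estimator with values in this class satisfies
$$R(\hat F,F^\circ)\ge\|g_\top\|_2^2-O\big((\log V)^{-1/2}\big).$$

See Appendix G for the proof. Take $V=n^C$ with $C$ large. Up to logarithms, the rate in (i) is then the minimax rate for regression on the $k$ important features alone (Stone, 1982). When $\kappa=1$, Transformers attain it on the input as given. When $\kappa$ is bounded away from $1$ and $g_\top\neq0$, the same architecture is inconsistent until it receives $V^{\kappa-o(1)}$ tokens.

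## 6 Conclusion

We have determined which linear selection rules Transformers with moderate weights can implement, and how many tokens each rule requires. The answer is that attention assembles important tokens two groups at a time, and must store the candidates for every intermediate group.

The main limitation is condition (2). Polynomially large weights cost only a logarithmic factor in covering numbers, but they permit exact counting, and our lower bound does not cover them. Logarithmic depth is also outside its range.

## A Auxiliary Lemmas

**Definition A.1 (Regular network).** Consider a network with $N$ tokens, $M$ layers and states $z^\ell_u$ in normed spaces, where each $z_u^0$ depends on at most one input position. A head has scores $s_{uv}$, with $v$ ranging over a nonempty set fixed in advance for each $u$. Put
$$Z_u=\sum_ve^{s_{uv}},\qquad A_{uv}=e^{s_{uv}}/Z_u,\qquad o_u=\sum_vA_{uv}z^\ell_v .$$
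For $\Lambda\ge1$, the network is *$\Lambda$-regular* if each layer has at most $\Lambda$ heads, all states have norm at most $\Lambda$, and for any two inputs
$$|s_{uv}-\tilde s_{uv}|\le\Lambda\big(\|z^\ell_u-\tilde z^\ell_u\|+\|z^\ell_v-\tilde z^\ell_v\|\big),$$
$$\|z_u^{\ell+1}-\tilde z_u^{\ell+1}\|\le\Lambda\max\big\{\|z^\ell_u-\tilde z^\ell_u\|,\ \max_h\|o^h_u-\tilde o^h_u\|\big\}.$$
Tildes refer to the second input.

**Lemma A.2.** A Transformer is $\Theta^{6LM}$-regular, where $\Theta=2DHWB$.

*Proof.* Use the maximum norm. The embedded states have norm at most $\Theta$. Each attention sublayer and each affine map multiplies $\max\{1,\text{norm}\}$ by at most $\Theta$. Hence all states have norm at most $r=\Theta^{1+M(L+1)}$. The two displayed inequalities hold with constants $D^3B^2r$ and $\Theta^{L+1}$. ∎

For a $\Lambda$-regular network, define
$$\delta_u^\ell(X,\tilde X)=\min\{1,\Lambda\|z_u^\ell-\tilde z_u^\ell\|\},\qquad
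\rho_u^\ell(X,\tilde X)=\delta_u^\ell+\max_h\sum_v(A^h_{uv}+\tilde A^h_{uv})\,\delta_v^\ell .$$
The pseudometric $\delta_u^\ell$ measures the change in a token. The quantity $\rho_u^\ell\le3$ also measures the change in what the token attends to.

**Lemma A.3.** For every layer, head and token:

(a) $\frac12\sum_v|A_{uv}-\tilde A_{uv}|\le\rho^\ell_u$.

(b) $\delta_u^{\ell+1}\le4\Lambda^3\rho_u^\ell$.

(c) $\rho^\ell_u(X,X'')\le2\rho^\ell_u(X,X')+2\rho^\ell_u(X',X'')$.

(d) If $\delta^\ell_u<1$ and $\sum_vA_{uv}\delta^\ell_v\le1/2$, then $\tilde Z_u\ge Z_u/(2e^2)$.

*Proof.* We omit $\ell$.

(a) By symmetry assume $Z_u\ge\tilde Z_u$. Then $\tilde A_{uv}\ge A_{uv}e^{-|s_{uv}-\tilde s_{uv}|}$, so
$$(A_{uv}-\tilde A_{uv})_+\le A_{uv}\min\{1,|s_{uv}-\tilde s_{uv}|\}\le A_{uv}(\delta_u+\delta_v).$$
Sum over $v$.

(b) We always have $\|z_v-\tilde z_v\|\le2\Lambda\delta_v$. With (a), this gives $\|o_u-\tilde o_u\|\le4\Lambda\rho_u$. Now apply regularity.

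(c) By (a) and $0\le\delta_v\le1$,
$$\sum_vA_{uv}(X)\delta_v(X,X'')\le\sum_vA_{uv}(X)\delta_v(X,X')+\sum_vA_{uv}(X')\delta_v(X',X'')+\rho_u(X,X').$$
Add the same inequality with $X$ and $X''$ exchanged, and the triangle inequality for $\delta_u$.

(d) The tokens with $\delta_v<1$ carry at least half of the weight $A_{u\cdot}$, and their scores change by at most $2$. ∎

**Lemma A.4.** Let $T_0\subseteq S$. With probability at least $1-1/V$, the number $Y$ of $S$-matches in $X^{[k]}$ that use position $i_j$ for every $j\in T_0$ satisfies
$$Y\lesssim(\log V)^kE,\qquad E=\max_{T_0\subseteq T\subseteq S}V^{\Delta(S)-\Delta(T)}.$$

*Proof.* Condition on the important tokens and their positions, and expand $Y^m$ as a sum over $m$ tuples of positions. Fix the earlier tuples and their tags. The next tuple uses important or earlier positions on some set $T\supseteq T_0$, in at most $m^k$ ways. It uses fresh positions elsewhere, in at most $V^{|S\setminus T|}$ ways.

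The fresh tags complete a match with probability either $0$ or
$$\frac{|\Gamma_S|}{|\Gamma_T|\,|G_{S\setminus T}|}=V^{\Delta(S)-\Delta(T)-|S\setminus T|}.$$
Thus $\mathbb EY^m\le(2^km^kE)^m$. Apply Markov's inequality with $m=\lceil\log V\rceil$. ∎

## B Attention under Random Restrictions

Fix two candidate tokens at each input position, so that the inputs form a Boolean cube. A *$p$-restriction* independently leaves each coordinate free with probability $p$, and otherwise fixes it uniformly at random.

On a subcube, let $\mathrm{Inf}_i(\rho)$ be the largest value of $\rho$ on two points that differ only in the free coordinate $i$. Let $\mathrm{Inf}(\rho)=\sum_i\mathrm{Inf}_i(\rho)$. These quantities cannot increase under further restriction.

We use the switching lemma (Håstad, 1986; O'Donnell, 2014, Section 4.4). It states that a disjunction of conjunctions of at most $w$ literals has, after a $p$-restriction, decision tree depth at least $t$ with probability at most $(5pw)^t$.

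**Lemma B.1.** For $a\ge1$ and $\gamma\in(0,1)$ there is $c>0$ with the following property. Suppose that a $\Lambda$-regular network has $N\le V^a$ and $(2^M\Lambda)^M\le V^c$. After a $V^{-\gamma}$-restriction, with probability at least $1-V^{-a}$,
$$\mathrm{Inf}(\rho_u^\ell)\le V^\gamma\qquad\text{for all }u\in[N],\ 0\le\ell<M.$$

*Proof.* Put $p=V^{-\gamma/(2M)}$, $K=p^{-1/4}$ and $t=\lceil20aM/\gamma\rceil$. Since $2^M\Lambda\le V^{c/M}$, a small enough $c$ ensures
$$10^3\Lambda^4t2^t\le K.\tag{3}$$
We perform $2M$ successive $p$-restrictions, two per layer. We maintain that $\mathrm{Inf}(\delta_v^\ell)\le K$ for all $v$ after $2\ell$ of them. This holds for $\ell=0$, because $z_v^0$ depends on at most one coordinate.

*First restriction.* Call $i$ heavy for $v$ if $\mathrm{Inf}_i(\delta^\ell_v)>1/t$. There are at most $tK$ heavy coordinates. Consider the number of heavy coordinates that remain free, and $t$ times the sum of the current influences of the other coordinates that remain free. Each is a sum of independent $[0,1]$-valued variables with mean at most $tKp$. By the Chernoff bound, each reaches $t$ with probability at most $(eKp)^t$.

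Except with probability $2N(eKp)^t$, every $v$ therefore has a set $J_v$ of fewer than $t$ free coordinates outside which the influences sum to less than $1$. In particular $\mathrm{Inf}(\delta^\ell_v)\le t$, and $\delta^\ell_v(x,y)<1$ whenever $x$ and $y$ agree on $J_v$.

*Second restriction.* Fix $u$ and a head. Let $\bar s_v(x)$ be the score $s_{uv}$ at the point obtained from $x$ by setting all free coordinates outside $J_u\cup J_v$ to $0$. Then $|\bar s_v-s_{uv}|\le2$, so $A_{uv}\le e^4\bar A_v$, where $\bar A=\operatorname{Softmax}(\bar s)$.

For independent standard Gumbel variables $\omega_v$, the Gumbel-max identity gives
$$\bar A_v(x)=\Pr_\omega\big[v\text{ maximizes }\bar s_v(x)+\omega_v\big].$$
Fix $\omega$. Each token $v$ and each assignment to $J_u\cup J_v$ define a conjunction and a value of $\bar s_v+\omega_v$. List these conjunctions as $C_1,\dots,C_r$ in decreasing order of value, where $r\le N4^t$. Almost surely, different tokens do not tie. The maximizer at $x$ is the token of the first conjunction that $x$ satisfies.

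Apply the switching lemma to every $C_1\vee\dots\vee C_j$. Except with probability $N(40pt)^t$, all of them have decision trees of depth less than $t$ after the restriction. The fraction of points that satisfy each of them is then a multiple of $2^{-t}$. This fraction strictly increases at each $j$ for which $C_j$ is the first satisfied conjunction somewhere. Hence at most $2^t$ tokens are maximizers anywhere on the subcube.

By Fubini's theorem and Markov's inequality, except with probability $N^2(40pt)^t$ over the restriction, this conclusion fails only on a set of $\omega$ of probability at most $1/N$. In that case
$$\sum_v\max_xA_{uv}(x)\le e^4\,\mathbb E_\omega\,\#\{v:v\text{ is the maximizer at some }x\}\le e^4(2^t+1).$$
If this holds for all tokens and heads, then
$$\mathrm{Inf}(\rho^\ell_u)\le\mathrm{Inf}(\delta_u^\ell)+2\sum_{h,v}\max_xA^h_{uv}(x)\,\mathrm{Inf}(\delta^\ell_v)\le220\Lambda t2^t .$$
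By (3), this is at most $V^\gamma$. Lemma A.3(b) and (3) also give $\mathrm{Inf}(\delta_u^{\ell+1})\le K$, which continues the induction.

Finally, (3) gives $eKp\le p^{1/2}$, $40pt\le p^{1/2}$ and $3M\Lambda\le V$. The total failure probability is at most $3M\Lambda N^3p^{t/2}\le V^{1+3a-5a}\le V^{-a}$. ∎

## C Joint Sensitivity of Attention

This section is deterministic. Fix the inputs $(X^T)_{T\subseteq[k]}$ and write $T$ for $X^T$. The letter $C$ denotes constants that depend only on $k$.

Let $\rho$ be any of the functions $\delta_u^\ell$ or $\rho_u^\ell$. For nonempty $U$, define
$$\mathrm{Sen}(\rho,U)=\min_{j\in U}\max_{T\subseteq U}\rho(T,T\setminus j).$$
This is large when every important token in $U$ matters in the absence of those outside $U$. Directly from the definition,
$$\mathrm{Sen}(\rho,U\cup U')\ge\min\{\mathrm{Sen}(\rho,U),\mathrm{Sen}(\rho,U')\}.\tag{4}$$

**Lemma C.1.** Let $j\in T$. If $\mathrm{Sen}(\rho,U)\le\theta$ whenever $j\in U\subseteq T$, then $\rho(T,T\setminus j)\le C\theta$.

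*Proof.* Use induction on $|T|$. Since $\mathrm{Sen}(\rho,T)\le\theta$, some $i\in T$ satisfies $\rho(T',T'\setminus i)\le\theta$ for all $T'\subseteq T$. If $i=j$, we are done. Otherwise follow the path $T,\ T\setminus i,\ T\setminus\{i,j\},\ T\setminus j$. The outer steps are at most $\theta$, and the middle step is bounded by induction. Conclude by the triangle inequality or Lemma A.3(c). ∎

**Lemma C.2.** Let $\mathcal R$ be a family of subsets of $[k]$ that contains $\emptyset$ and the singletons, and put
$$\mathcal B=\{S\cup S':S,S'\in\mathcal R\}\setminus\mathcal R .$$
Suppose that $\mathrm{Sen}(\rho_u^\ell,U)\le\eta$ for all $u$, all $\ell<M$ and all $U\in\mathcal B$. Then
$$\mathrm{Sen}(\delta_u^M,U)\le(C\Lambda^3)^M\eta\qquad\text{for all }u\text{ and all }U\notin\mathcal R.$$

*Proof.* A set $U\notin\mathcal R$ has at least two elements, so $\mathrm{Sen}(\delta_v^0,U)=0$.

Fix $\ell$ and omit it from the notation. Suppose that, for some $\eta'\ge\eta$, we have $\mathrm{Sen}(\delta_v,U)\le\eta'$ for all $v$ and all $U\notin\mathcal R$. Fix $u$ and write $\rho=\rho_u$. We prove, for a constant $C_1\geq1$ depending only on $k$, that
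$$\mathrm{Sen}(\rho,U)\le C_1^{|U|}\eta'\qquad(U\notin\mathcal R).\tag{5}$$
Lemma A.3(b) then advances the induction over layers, multiplying $\eta'$ by $4\Lambda^3C_1^k$.

We prove (5) by induction on $|U|$. It holds for $U\in\mathcal B$, so let $U\notin\mathcal R\cup\mathcal B$. Put $\theta=C_1^{|U|-1}\eta'$. It suffices to show $\mathrm{Sen}(\rho,U)\le C\theta$ with $C$ independent of $C_1$. As $\rho\le3$, we may assume that $\theta$ is below a small constant depending only on $k$.

*Step 1: proper subsets.* Let $S$ be the union of the sets $U'\subsetneq U$ with $\mathrm{Sen}(\rho,U')>\theta$. By induction, each of them lies in $\mathcal R$. Add them one at a time. By (4), no partial union lies in $\mathcal B$, so every partial union lies in $\mathcal R$. Thus $S\in\mathcal R$, and in particular $S\ne U$.

For $j\in U\setminus S$, Lemma C.1 gives
$$\rho(T,T\setminus j)\le C\theta\quad(T\subsetneq U),\qquad\text{and hence}\qquad\rho(U\setminus j,S)\le C\theta.\tag{6}$$

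*Step 2: each token overlooks a direction.* Let $S_v$ be the union of the sets $U'\subseteq U$ with $\mathrm{Sen}(\delta_v,U')>\theta$. By (4) and the hypothesis on $\delta_v$, we have $S_v\in\mathcal R$. Since $S_u\neq U$ and $\rho\ge\delta_u$, we also have $S_u\subseteq S$.

Because $U\notin\mathcal R\cup\mathcal B$, we have $S\cup S_v\ne U$. Choose $j(v)\in U\setminus(S\cup S_v)$. Lemma C.1 gives
$$\delta_v(U,U\setminus j(v))\le C\theta,\qquad\delta_u(U,U\setminus j(v))\le C\theta,\qquad\delta_u(U,S)\le C\theta.\tag{7}$$
In particular $\delta_v(U,S)\le C\theta+\delta_v(U\setminus j(v),S)$.

*Step 3: the full set.* Fix a head. Grouping the tokens by $j(v)$ and using (6),
$$\sum_vA_{uv}(S)\,\delta_v(U,S)\le C\theta+\sum_{j\in U\setminus S}\rho(U\setminus j,S)\le C\theta .$$
Lemma A.3(d) now gives $Z_u(U)\ge Z_u(S)/(2e^2)$. By (6), it also gives $Z_u(S)\ge Z_u(U\setminus j)/(2e^2)$ for $j\in U\setminus S$. By (7), the scores $s_{uv}$ at $U$ and at $U\setminus j(v)$ differ by at most $2$. Therefore $A_{uv}(U)\le4e^6A_{uv}(U\setminus j(v))$, and
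$$\sum_vA_{uv}(U)\,\delta_v(U,S)\le C\theta+4e^6\sum_{j\in U\setminus S}\rho(U\setminus j,S)\le C\theta .$$
We have shown that $\rho(U,S)\le C\theta$. For any $j\in U\setminus S$, (6) and Lemma A.3(c) then give $\rho(U,U\setminus j)\le C\theta$. Together with the first part of (6), this proves $\mathrm{Sen}(\rho,U)\le C\theta$. ∎

## D Proof of Theorem 4.2

The positional encoding contains, in binary, the number of the token and, for input tokens, the segment and the position within it. Apart from the features, which are carried along unchanged, each token stores $\operatorname{polylog}V$ exact bits. We use three operations.

*Local computation.* Parities, comparisons, iterated sums and remainders of $O(\log V)$-bit numbers have threshold circuits of constant depth with polylogarithmic size and weights (Chandra et al., 1984). So do homomorphisms between abelian groups of order $V^{O(1)}$, since each output residue is a weighted sum of input bits modulo a fixed integer. A threshold gate on an integer is a difference of two ReLUs. Hence an FNN performs these computations exactly.

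*Membership.* Each token $v$ posts a string $y_v\in\{\pm1\}^r$, where $r=O(\log V)$, and token $u$ asks whether its string $w_u$ has been posted. Use scores $\log(4Nr)\langle w_u,y_v\rangle$ and write $\bar y=\sum_vA_{uv}y_v$ into unused coordinates.

Then $\frac12\|\bar y-w_u\|_1$ is the attention-weighted mean Hamming distance from $w_u$. It is at most $1/4$ if $w_u$ was posted, and at least $1$ otherwise. The FNN converts it into an exact bit. With polylogarithmically many heads, each token can post and ask about polylogarithmically many strings. A flag bit distinguishes empty slots.

*Lookup.* Tokens post pairs (address, content). A lookup returns the content if exactly one distinct content has been posted under the given address, and returns "empty" otherwise. To implement it, post (address, $i$, $i$-th content bit) for every $i$, and ask about both values of each bit.

Choose at most $2^k$ merges that build $[k]$ within $\mathcal R_\kappa$. For each set $S$ in this sequence, we store a list of $S$-matches, with their positions and tags, that contains the important one with probability $1-O(1/V)$. For singletons this is a local computation.

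Consider a merge $S=S'\cup S''$. An $S'$-match $m'$ and an $S''$-match $m''$ form an $S$-match exactly when they agree on $S'\cap S''$ and their combined tags vanish in $G_S/\Gamma_S$. The image in this quotient is a term depending on $m'$ plus a term depending on $m''$. The whole condition is therefore an equality $\phi'(m')=\phi''(m'')$ of locally computable strings.

First discard, by a membership query, each $m'$ that has no stored partner. Let $T^*$ minimize $\Delta(T)$ over $S'\subseteq T\subseteq S$. Every remaining $m'$ extends to a $T^*$-match. By Lemma A.4, with probability $1-O(1/V)$, the number of distinct remaining $m'$ is at most $n_1$, and the number of distinct partners of the important $m'$ is at most $n_2$, where
$$n_1=V^{e(T^*)}\operatorname{polylog}V,\qquad n_2=V^{\Delta(S)-\Delta(T^*)}\operatorname{polylog}V.$$
Since $e(T^*)+\Delta(S)-\Delta(T^*)\le e(S)\le\kappa$, we have $n_1n_2\le N\operatorname{polylog}V$.

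We isolate the important matches by hashing, as in Valiant and Vazirani (1986). For $i=1,2$, let $\psi_i$ be a random $\mathbb F_2$-linear map from descriptions of matches to a space of size between $4n_i$ and $8n_i$. Allocate one slot to each pair $(y_1,y_2)$ of hash values. This requires polylogarithmically many slots per token.

The slot $(y_1,y_2)$ looks up $m'$ under the address $\psi_1(m')=y_1$. It then looks up $m''$ under the address $(\phi''(m''),\psi_2(m''))=(\phi'(m'),y_2)$. If both lookups succeed, it stores their union, which is an $S$-match.

With probability at least $1/2$ over the hashes, neither important match collides with a competitor, and the important $S$-match is stored. Using $\lceil\log_2V\rceil$ independent repetitions in parallel reduces this failure probability to $1/V$. By averaging, we can fix all hashes so that the total failure probability over $X$ is $O(1/V)$.

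The first token now looks up the $[k]$-match, posted under a common address. It succeeds with probability $1-O(V^{-\zeta})$. Then $k$ heads, with scores of the form used for membership, fetch the features at these positions. A multiplier $O(\log(V/\alpha))$ makes the error smaller than any prescribed power of $\alpha$.

By Petersen and Voigtlaender (2018, Theorem 3.1), $g$ is approximated in $L^2$ to error $\alpha$ by a ReLU network of constant depth with $O(\alpha^{-kd/\beta})$ nonzero weights, each of size $\alpha^{-O(1)}$. Its Lipschitz constant is $\alpha^{-O(1)}$, so the fetching error is negligible. Taking it as the last FNN proves the theorem. ∎

## E Proof of Theorem 4.3

**Part (i).** We prove the statement for every $\Lambda$-regular network with $(2^M\Lambda)^M\le V^{c}$, with $c$ independent of the feature dimension. By Lemma A.2, this covers (2) after decreasing $c$.

Since $N\ge V$, we have $\kappa-\varepsilon\ge1$. Let $\mathcal R=\mathcal R_{\kappa-\varepsilon/2}$, and let $\mathcal B$ be as in Lemma C.2. Then $[k]\notin\mathcal R$, and $e(U)>\kappa-\varepsilon/2$ for all $U\in\mathcal B$. Put
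$$\gamma=\frac{\varepsilon}{12k},\qquad p=\eta=V^{-\gamma},\qquad a=(b+1)k+1 .$$
Fix $U\in\mathcal B$, and choose $T\subseteq U$ with $\Delta(U)-\Delta(T)=e(U)$.

Consider an auxiliary experiment. Independently draw two backgrounds $X,X'$, a set $I$ that contains each input position with probability $p$, and uniform positions $i_j$ in the segments. The inputs that agree with $X$ outside $I$, and with $X$ or $X'$ at each position of $I$, form a cube. This cube has the law of a $p$-restriction of the cube spanned by two independent backgrounds.

Let $\mathcal G$ be the event that the conclusion of Lemma B.1 holds on this cube. Then $\Pr(\mathcal G^c)\le V^{-a}$. On $\mathcal G$, each set
$$I_{u,\ell}=\{i\in I:\mathrm{Inf}_i(\rho_u^\ell)>\eta\}$$
has at most $V^{2\gamma}$ elements.

For $S\subseteq[k]$, let $\mathcal E_S$ be the event that the positions $(i_j)_{j\in S}$ lie in $I$ and form an $S$-match in $X'$. Then
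$$\Pr(\mathcal E_S)=p^{|S|}V^{\Delta(S)-|S|}\ge V^{1-a}.$$
Conditionally on $\mathcal E_U$, copying subsets of the tokens $(X'_{i_j})_{j\in U}$ into $X$ produces exactly the joint law of $(X^S)_{S\subseteq U}$. These inputs lie in the cube. Hence $\mathrm{Sen}(\rho_u^\ell,U)>\eta$ implies that $i_j\in I_{u,\ell}$ for all $j\in U$.

We have $\mathcal E_U\subseteq\mathcal E_T$. The positions $(i_j)_{j\in U\setminus T}$ are independent of $(X,X',I,(i_j)_{j\in T})$, which determines $\mathcal E_T$, $\mathcal G$ and $I_{u,\ell}$. Therefore
$$\Pr\big(\mathcal G,\ \mathrm{Sen}(\rho_u^\ell,U)>\eta\ \big|\ \mathcal E_U\big)\le\frac{\Pr(\mathcal E_T)}{\Pr(\mathcal E_U)}\,V^{(2\gamma-1)|U\setminus T|}\le V^{3\gamma k-e(U)}.$$
Also $\Pr(\mathcal G^c\mid\mathcal E_U)\le1/V$.

By a union bound over $u$, $\ell$ and $U$, the hypothesis of Lemma C.2 fails with probability at most $2^k(MV^{-\varepsilon/4}+V^{-1})$. When it holds, every $u$ satisfies
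$$\mathrm{Sen}(\delta_u^M,[k])\le(C\Lambda^3)^MV^{-\gamma}\le V^{-\gamma/2},$$
provided that $c$ is small. This proves (i).

**Part (ii).** Let $\Xi$ be $g_\top$ evaluated at the important features, so that $|\Xi|\le2^k$. We show that $F(X^{[k]})$ is almost uncorrelated with $\Xi$. The index $j$ in (i) may depend on the features, so we apply (i) to many feature arrays at once.

Let $m=\lceil\log V\rceil$. Give every token $m$ independent features, and run $m$ copies of $F$ in parallel on the same tags. The combined network is $m\Lambda$-regular in the maximum norm. Since $M=O(\sqrt{\log V})$, we have $m^M=V^{o(1)}$, so (i) applies to it after decreasing $c$.

Let $X_r^T$ and $\Xi_r$ refer to the $r$-th copy, and put
$$Y_T=\frac1m\sum_{r=1}^mF(X_r^T)\,\Xi_r .$$
With probability at least $1-V^{-c}$, some $j$ satisfies $|Y_{[k]}-Y_{[k]\setminus j}|\le2^kV^{-c}$.

For fixed $j$, condition on everything except the features of the $j$-th important token. The values $F(X_r^{[k]\setminus j})$ are then fixed, and the $\Xi_r$ are independent and centered. Hence $\mathbb EY_{[k]\setminus j}^2\le4^k/m$, and
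$$\big|\mathbb E[F(X^{[k]})\,\Xi]\big|=|\mathbb EY_{[k]}|\le\sum_j\mathbb E|Y_{[k]\setminus j}|+O(V^{-c})=O(m^{-1/2}).$$
By uniqueness of the match, $\mathbb E[F^\circ\,\Xi]=\|g_\top\|_2^2+O(V^{-\zeta})$. We conclude that
$$\mathbb E(F^\circ-F)^2\ge2\,\mathbb E[(F^\circ-F)\,\Xi]-\mathbb E\,\Xi^2\ge\|g_\top\|_2^2-O(m^{-1/2}).\qquad∎$$

## F Proofs of Corollaries 4.4 and 4.5

**Corollary 4.4.** Suppose that $N\le\min\{q,V^2\}^{1-\varepsilon}$, and put $V'=\lfloor\min\{q,V^2\}^{1/2-\varepsilon/4}\rfloor$. For large $V$, we have $V^{1/4}\le V'\le V/3$ and $N\le(V')^{2-\varepsilon/2}$.

Use three segments of length $V'$ with the zero-sum rule in $\mathbb Z_q$, and set all other entries to $1$. Every pair $S$ has $e(S)=2$. The first nontrivial merge produces a pair, so $\kappa\ge2$.

On $X^{[3]}$, the correct output at position $i_1$ is $1$. On each $X^{[3]\setminus j}$, the $3V'$ random entries are independent and uniform. The output at $i_1$ is then $1$ only if one of at most $(3V'+1)^2$ equations holds. Each involves $x_{i_1}$ with coefficient $1$, $2$ or $3$, and so holds with probability at most $3/q$.

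Thus, with probability $1-o(1)$, the correct output at $i_1$ is $0$ for all three values of $j$. A Transformer computing Match3 would contradict Theorem 4.3(i), applied with $V'$ in place of $V$.

For the converse, token $(j,j')$ looks up $x_j$ and $x_{j'}$ and posts their sum. Token $i$ then asks whether $-x_i$ has been posted. ∎

**Corollary 4.5.** A *semijoin* deletes the tuples of one segment that agree with no remaining tuple of another. For an acyclic hypergraph, a fixed finite sequence of semijoins deletes exactly the tuples that should not be marked (Beeri et al., 1983). Each semijoin is one membership operation from Appendix D. This proves the first claim.

If the hypergraph is not acyclic, it has a chordless cycle of length $r\ge4$, or a minimal clique, of size $r\ge3$, contained in no edge. Let $J$ be this set of attributes. The maximal sets among the $E_j\cap J$ are the $r$ edges of the cycle in the first case, and the $r$ subsets of size $r-1$ in the second.

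Set all attributes outside $J$ to a constant. Select one segment for each maximal set. Fill every other segment, position by position, with the projection of a selected segment whose maximal set contains its attributes in $J$. These copies impose no further constraint. Each token depends on at most one position of the selected segments, as Definition A.1 permits.

On the $r$ selected segments, let the attributes in $J$ range over $\mathbb Z_q$ with $q=\lceil V^\theta\rceil$, and let $\Gamma$ be the subgroup of consistent tuples. Singletons have $\Delta=1$. Up to $o(1)$, the other values are as follows.

- For the cycle, take $\theta=1-1/(2r)$. Then $\Delta(S)\ge1+(|S|-1)/(2r)$ for nonempty proper $S$, and $\Delta([r])=1/2$.
- For the clique, take $\lambda=((r-1)(r-\frac32)-1)^{-1}$ and $\theta=(r-\frac32)\lambda<1$. For $|S|\ge2$,
$$\Delta(S)=|S|-\theta\big(|S|(r-1)-r\big)=1+\big(r-|S|-\tfrac12\big)\lambda .$$

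In both cases there is $c_0>0$ such that $\Delta(S)\ge1+c_0$ for $2\le|S|<r$, and $\Delta([r])\le1-c_0$. Hence $\kappa\ge1+c_0$.

Position $i_1$ is marked in $X^{[r]}$. In $X^{[r]\setminus j}$, classify the full matches through $i_1$ by the set $T\subseteq[r]\setminus j$ of important tokens that they use. If $j\ne1$, then $1\in T$, and their expected number is at most $V^{\Delta([r])-\Delta(T)}$. If $j=1$, it is at most $V^{\Delta([r])-\Delta(T)-1}$.

Both bounds are at most $V^{-c_0}$. So with probability $1-o(1)$, position $i_1$ is unmarked for every $j$. By Theorem 4.3(i), no Transformer satisfying (2) with small $c$ and $N\le V^{1+c_0/2}$ computes the marking function. ∎

## G Proof of Theorem 5.1

We use Theorems 5.2 and 5.3 of Takakura and Suzuki (2023). For a class $\mathcal T$ and a target bounded by $1$, the first states that an ERM estimator satisfies
$$R(\hat F,F^\circ)\lesssim\inf_{F\in\mathcal T}\|F-F^\circ\|^2_{2,P_X}+\frac{\log\mathcal N(\mathcal T,\delta,\|\cdot\|_\infty)}n+\delta ,$$
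where $\mathcal N$ is the covering number. The second states that, for Transformers with a fixed positional encoding,
$$\log\mathcal N(\mathcal T,\delta,\|\cdot\|_\infty)\lesssim M^3L(S_{\rm nz}+HD^2)\log\frac{DHLWB}\delta .$$
Its proof uses only that the attention weights sum to one, not the shape of the window, so it applies to full attention on $N$ tokens. Taking $\delta=1/n$ and applying Theorem 4.2 gives (i).

For (ii), the hyperparameters satisfy $(2DHWB)^{LM^2}\le(n\log V)^{O(1)}$. Hence (2) holds when $V\ge n^C$ and $C$ is large. Theorem 4.3(ii) then applies to every member of the class, and so to every estimator with values in it. ∎
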